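# The Set of Stable Matchings under One-Sided Limited Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a college admissions market, join two students by an edge if two colleges rank them in opposite orders. We show that a uniformly random stable matching is a Markov random field on this graph, whatever the students' preferences and the quotas. Let $d-1$ be the treewidth of the graph, and let $h$ be the maximum rank difference of Schwartz and Song (2021). The stable matchings can be counted and sampled exactly in time $\min\{24^h,(50(h+1)/d)^d\}$, up to a polynomial factor. The previous bound was $2^{O(h^2)}$ and required both sides of the market to be nearly unanimous. Under the exponential time hypothesis, our exponent for counting has optimal order in both parameters. For every pattern of disagreement, $d$ also determines, up to constant factors, how large an arbitrary partial order the market can encode and how much one student can change a college's class.

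## 1. Introduction

Empirical work on two-sided markets often assumes that the observed matching is stable without saying which stable matching was selected. Such a model predicts a whole set of outcomes, and in general this set is hard to describe. Every finite distributive lattice occurs as a lattice of stable matchings (Blair (1984)). Counting stable matchings is #P-complete (Irving and Leather (1986)), and no efficient way of sampling them is known (see Chebolu, Goldberg and Martin (2012)).

Schwartz and Song (2021) study matching statistics when one side of the market is restricted. Call a pair of students *disputed* if two colleges rank them in opposite orders. The *maximum rank difference* $h$ is the largest distance between the members of a disputed pair in any college's ranking. Schwartz and Song prove that changing one student alters a college's class by at most $32(h\vee1)+1$ students, whichever stable matchings are selected. This compares two matchings at one college. It does not describe the set of stable matchings, which can have $2^{n/2}$ elements with $n$ students and $h=1$.

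In this paper, we treat the disputed pairs as the edges of a *disagreement graph* and ask what this graph determines about the set of stable matchings.

Students who are far apart in the graph still compete for the same seats, so one might expect it to determine little. We show that it is a conditional independence graph: once the outcomes of a separating set of students are fixed, the stable outcomes on its two sides can be combined freely. Writing $d-1$ for its treewidth, we then obtain an algorithm that counts and samples stable matchings in time
$$\min\Big\{24^h,\ \big(50(h+1)/d\big)^d\Big\}\cdot\operatorname{poly}(n,m),$$
where $m$ is the number of colleges. We prove matching lower bounds for counting under standard complexity hypotheses. We also show that, for every pattern of disagreement, the best constant in the bounded difference lemma of Schwartz and Song lies between $d-1$ and $2d+4$.

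The closest earlier work is that of Cheng and Rosenbaum (2020a,b), on the $k$-range model of Bhatnagar, Greenberg and Randall (2008). That model is one-to-one, and the ranks received by each agent, on both sides, lie within $k$ consecutive positions. In particular $h\le 2k$. Cheng and Rosenbaum bound the pathwidth of the rotation poset by $O(k^2)$, and so count and sample in time $2^{O(k^2)}\operatorname{poly}(n)$. We leave one side unrestricted, allow quotas, and reduce the exponent to the optimal order $k$. This gives polynomial time when the colleges' rankings follow a Mallows distribution with fixed dispersion. There the earlier bound is quasi-polynomial, and needs both sides to be of this form.

Schlotter (2022) enumerates the stable matchings when deleting a few agents leaves a master list. Those markets have polynomially many stable matchings, while ours may have exponentially many. Bredereck, Heeger, Knop and Niedermeier (2020) use a common partial order as a parameter for a different problem. Gimbert, Mathieu and Mauras (2021) and Wang (2026) bound rank gaps in stable matchings under correlated preferences. The first step of our Lemma 3.1 is in the spirit of these bounds and those of Cheng and Rosenbaum.

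Section 2 sets out the model. Section 3 gives the results, the main idea and examples, and Section 4 concludes. The remaining proofs are in the appendix.

## 2. A College Admissions Model

### 2.1. Two-Sided Matching

The students are $N=\{1,\dots,n\}$ and the colleges are $M=\{1,\dots,m\}$. College $j$ has a quota $q_j\le n$ and gives the students distinct ranks $w_j(i)\in\{1,\dots,n\}$, with smaller ranks better. Each student has an arbitrary strict list of acceptable colleges. If a college finds a student unacceptable, we delete it from her list.

A matching is a map $\mu:N\to M\cup\{0\}$ that respects the lists and quotas, where $0$ means unmatched. It is *stable* if every college that a student prefers to her own outcome is filled with students it ranks above her. Let $\mathcal S$ be the set of stable matchings. We use three standard facts (Roth and Sotomayor (1990), Chapters 2, 3 and 5).

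**(F1)** The set of matched students and the enrollment of each college are the same in all stable matchings.

**(F2)** Split each college into seats that inherit its ranking, and let all students order the seats of a college in the same way. The stable matchings of this one-to-one *seat market* correspond bijectively to $\mathcal S$.

**(F3)** The stable matchings of a one-to-one market form a distributive lattice, whose two operations give each student the better or the worse of her two outcomes. One stable matching is worst for all seats and one is best for all seats. A stable matching can be found in polynomial time.

### 2.2. One-Sided Limited Heterogeneity

Write $i\gg i'$ if every college ranks $i$ above $i'$. This is a partial order, and its incomparable pairs are the disputed pairs. For the profile $\boldsymbol w=(w_j)$, set
$$h=\max_{j\in M}\ \max_{\{i,i'\}\text{ disputed}}|w_j(i)-w_j(i')|,$$
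with $h=0$ if no pair is disputed. Schwartz and Song also rank the outside option, which can only increase $h$. We label the students in the order of college 1. Then
$$i'>i+h\quad\Longrightarrow\quad i\gg i'. \tag{1}$$

**Definition 2.1.** A *cut* is an ordered partition $(T,W,B)$ of $N$ such that $i\gg i'$ for all $i\in T$ and $i'\in B$. Its *middle set* is $W$. A *sweep* is a sequence of cuts from $(\varnothing,\varnothing,N)$ to $(N,\varnothing,\varnothing)$ in which, at each step, one student either *enters* $W$ from $B$ or *exits* from $W$ to $T$. The width of a sweep is the largest size of a middle set. The *disagreement width* $d$ is the smallest width of a sweep.

By (1), sliding a window along the labels gives a sweep, so $d\le h+1$. The number $d$ is the interval width of $\gg$, which Habib and Möhring (1994) showed to be one plus the treewidth of the disagreement graph. Our proofs use only Definition 2.1. Passing to the seat market changes neither $h$ nor $d$.

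## 3. The Structure of the Set of Stable Matchings

### 3.1. The Main Results

**Theorem 3.1.** *Partition $N$ into $A,W,A'$ so that no disputed pair joins $A$ to $A'$. If $\mu,\mu'\in\mathcal S$ agree on $W$, then the map equal to $\mu$ on $A\cup W$ and to $\mu'$ on $A'$ is in $\mathcal S$. Hence, under the uniform distribution on $\mathcal S$, the outcomes of $A$ and $A'$ are independent given those of $W$.*

**Theorem 3.2.** *Let $K=\min\{24^h,(50(h+1)/d)^d\}$. Given any market, one can build in deterministic time $K\operatorname{poly}(n,m)$ a directed acyclic graph whose source-to-sink paths correspond bijectively to $\mathcal S$. Within the same time bound one can compute $|\mathcal S|$ and, using uniform random integers, draw an exactly uniform element of $\mathcal S$.*

For the lower bounds we use the exponential time hypothesis (ETH) and its strong form (SETH), both for bounded-error randomized algorithms. Let $s_\kappa$ be the infimum of the $\delta$ such that satisfiability of $\kappa$-CNF formulas in $r$ variables can be decided in time $O(2^{\delta r})$. ETH states that $s_3>0$, and SETH that $s_\kappa\to1$.

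**Theorem 3.3.** *Consider the problem of computing $|\mathcal S|$, even modulo 3, in one-to-one markets with $m=n$.*

*(i) Under ETH there is $c>0$ with the following property. Let $g$ be any positive integer function with $g(k)\le g(k+1)\le2g(k)$, computable in time polynomial in $k+g(k)$. No algorithm, given $k$ and a market with $d\le k$ and $n\le k2^{g(k)}$, solves the problem in time $O(2^{ckg(k)})$.*

*(ii) Under SETH, for every fixed $k\ge6$ and $\epsilon>0$, no algorithm solves the problem in time $O(n^{k-3-\epsilon})$ on markets with $d\le k$.*

Since $h<n$, Theorem 3.2 takes time $2^{O(kg(k))}$ on the markets in (i). Its exponent therefore has the right order across the range of ratios $h/d$. In particular, taking $g=1$ rules out time $2^{o(h)}\operatorname{poly}(n,m)$. On the markets in (ii) it takes time $n^{k+O(1)}$, so there the exponent is right up to an additive constant.

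The next two results are unconditional, and they apply to each pattern of disagreement separately. Call a market *compatible* with $\boldsymbol w$ if it has the same students and the same order $\gg$. Its colleges, quotas and student preferences are otherwise arbitrary. A market *realizes* a partial order if its lattice of stable matchings is isomorphic to the lattice of down-sets of that order.

**Theorem 3.4.** *Let $\boldsymbol w$ have disagreement width $d$. Every partial order with at most $d/2$ elements is realized by a compatible market. Some partial order with $2d+2$ elements is realized by none.*

Thus a family of disagreement patterns excludes some finite distributive lattice if and only if its treewidth is bounded.

**Theorem 3.5.** *Let a market have disagreement width $d$. Form a second market by changing one student's preferences and her positions in the colleges' rankings. If $\mu$ and $\mu'$ are stable in the respective markets, then*
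$$|\mu^{-1}(j)\,\triangle\,\mu'^{-1}(j)|\le 2d+4\qquad\text{for all }j\in M\cup\{0\}.$$
*Conversely, every $\boldsymbol w$ of disagreement width $d$ has a compatible market with two stable matchings for which the left side is at least $d-1$ at some college.*

Schwartz and Song observe that their approach seems to need some limit on heterogeneity. Theorem 3.5 identifies the limit that their bounded difference lemma needs. It also lowers their constant to $2h+6$.

### 3.2. Discussion

Theorem 3.1 lets us build a stable matching along a sweep while remembering only the outcomes of the middle set. Even if each of $h$ students had only $O(h)$ possible seats, this would leave $h^{O(h)}$ combinations. Far fewer occur, because the students in a window must be matched stably to the seats they occupy.

Let $f(s)$ be the largest number of stable matchings in a one-to-one market with $s$ agents on each side and complete lists. Karlin, Oveis Gharan and Weber (2018) proved that $f$ grows at most exponentially. We use the bound $f(s)=O(3.55^s)$ of Palmer and Pálvölgyi (2021). The sharper bound of Kawarabayashi, Wada and Yoneda (2026) would lower our constants 24 and 50.

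**Lemma 3.1.** *In the seat market, let $W$ lie within $L$ consecutive labels and contain $s$ matched students. Then the stable matchings have at most $\binom{L+2h}{s}f(s)$ distinct restrictions to $W$.*

**Proof:** Let $Q_t(\mu)$ be the set of seats held by students with labels at most $t$. If every seat weakly prefers $\mu'$ to $\mu$, then (1) gives $Q_t(\mu)\subseteq Q_{t+h}(\mu')$. Let $\mu_0$ and $\mu_1$ be the worst and best stable matchings for the seats. Every stable $\mu$ then satisfies
$$Q_{t-h}(\mu_0)\subseteq Q_t(\mu)\subseteq Q_{t+h}(\mu_1).$$
If $W\subseteq(t,t+L]$, the seats of $W$ therefore always lie in $Q_{t+L+h}(\mu_1)\setminus Q_{t-h}(\mu_0)$. The second of these two sets is contained in the first. By (F1), their difference has at most $L+2h$ elements. So there are at most $\binom{L+2h}{s}$ choices for the seats held by $W$.

Fix one choice, and consider the submarket of these $s$ seats and the $s$ matched students of $W$. Complete its lists by putting unacceptable partners last. The restriction of $\mu$ is stable in this submarket, so it has at most $f(s)$ possible values. $\blacksquare$

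### 3.3. Examples

**3.3.1. The Distribution of Matching Statistics.** Take a fixed number of statistics $\sum_i\tau(i,\mu(i))$, where each $\tau$ has polynomially bounded integer values. The counts behind empirical matching probabilities have this form. Carrying partial sums along the graph of Theorem 3.2 gives their exact joint distribution under uniform selection, in time $K\operatorname{poly}(n,m)$. Its support is the exact set of values consistent with stability. In a one-to-one market, taking the two sides' total ranks solves the sex-equal and balanced stable marriage problems, which Cheng and Rosenbaum (2020a) treat under their two-sided restriction.

**3.3.2. Noisy Common Rankings.** In both parts of the next result, the students' preferences and the quotas may be chosen after the colleges' rankings are seen.

**Corollary 3.1.** *The following hold with probability tending to one as $n\to\infty$.*

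*(i) Let each college draw its ranking with probability proportional to $\phi^{I}$, where $I$ counts inversions relative to a common order and $\phi\in(0,1)$ is fixed. Then exact counting and sampling take time $\operatorname{poly}(n,m)$.*

*(ii) Let college $j$ rank students by $\lambda_i+\sigma_n\eta_{ij}$, without ties, as in Schwartz and Song (2021). Suppose that the $\lambda_i$ are i.i.d. with density bounded uniformly in $n$, and that $\mathbf P\{|\eta_{ij}|>t\}\le2e^{-t^2/2}$. Then exact counting and sampling take time $\exp\big(O(n\sigma_n\sqrt{\ln(nm)})\big)\operatorname{poly}(n,m)$.*

**3.3.3. Exceptional Students.** Add $k$ students whom each college may place anywhere in its ranking. A single such student can raise $h$ to $n-1$. But $d$ rises by at most $k$, since these students can stay in the middle set throughout a sweep. For bounded $d$ and $k$, counting remains polynomial and the constant in Theorem 3.5 remains bounded.

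## 4. Conclusion

The colleges' disagreement graph controls the set of stable matchings with no assumption on the students. Its separators give conditional independence. Its treewidth governs the sensitivity of a college's class and, together with $h$, the cost of exact counting. Our complexity lower bounds rely on cancellation modulo 3, so they do not apply to approximation. We leave open whether approximate counting and sampling are fixed-parameter tractable in $d$ alone.

## 5. Appendix: Proofs

**Proof of Theorem 3.1:** First let $(T,W,B)$ be a cut. Let $\nu$ equal $\mu$ on $T\cup W$ and $\mu'$ on $B$.

Consider the market with students $T$ and quotas $q_j-|\mu^{-1}(j)\cap W|$. If $i\in T$ prefers $j$ to $\mu(i)$, then under $\mu$ the college $j$ is filled with students it ranks above $i$, and none of them is in $B$. So $\mu|_T$ is stable in this market. The same holds for $\mu'|_T$. By (F1), each college has equally many members of $T$ under $\mu$ and $\mu'$. Hence $\nu$ gives each college the same enrollment as $\mu'$, and so the same as $\mu$.

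Suppose that $i$ prefers $j$ to $\nu(i)$. Then $j$ is full under $\mu$ or $\mu'$, and hence under $\nu$. Let $\nu(i')=j$. We check that $j$ ranks $i'$ above $i$.

- If $i,i'\in T\cup W$, this follows from the stability of $\mu$.
- If $i,i'\in W\cup B$, it follows from the stability of $\mu'$.
- If $i\in B$ and $i'\in T$, then $i'\gg i$.
- The case $i\in T$, $i'\in B$ cannot occur, because $j$ is then filled by members of $T\cup W$.

Thus $\nu$ is stable.

In general, list $N\setminus W$ by label and divide it into maximal runs from $A$ or from $A'$. No disputed pair joins consecutive runs. By transitivity, each boundary between runs gives a cut with middle set $W$. Apply the case just proved at these boundaries in order, each time replacing the part below the boundary by $\mu$ or $\mu'$, as the next run requires. This proves the first claim. The stable matchings with given outcomes on $W$ therefore form a product set, which gives the independence. $\blacksquare$

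The next lemma and Lemma 5.4 use ideas familiar from algorithms for directed pathwidth (see Pilipczuk (2013)).

**Lemma 5.1.** *A sweep of width $d$, each of whose middle sets lies within $2h+d+1$ consecutive labels, can be found in time $(5e(h+1)/d)^d\operatorname{poly}(n,m)$.*

**Proof:** Take any sweep of width $d$. If one of its cuts has $|T|=t$, then $T\subseteq[1,t+d]$ and $B\subseteq(t,n]$. Put
$$\tilde T=T\cup[1,t-h],\qquad \tilde B=B\cup(t+d+h,n].$$
By (1), these sets again define a cut. Along the sweep, $\tilde T$ increases and $\tilde B$ decreases. Pass between consecutive new cuts by making all entries first and then all exits. Every resulting middle set is contained in an original middle set and in an interval $(t-h,t+d+h+1]$. So the required sweep exists.

To find it, try $k=1,2,\dots$ and search for a path through the cuts whose middle sets have at most $k$ members within $2h+k+1$ consecutive labels. The first success occurs at $k=d$. A cut is determined by $W$ and $|T|$, and it has at most $n$ successors. The time bound follows from $d\le h+1$ and
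$$\sum_{s\le d}\binom{5(h+1)}{s}\le\Big(\frac{5e(h+1)}d\Big)^d.\quad\blacksquare\tag{2}$$

The following fact is standard (see Gusfield and Irving (1989)). We include a proof that covers incomplete lists.

**Lemma 5.2.** *In a one-to-one market, one can test in polynomial time whether prescribed outcomes for a set of students extend to a stable matching.*

**Proof:** Call these students and their prescribed seats *fixed*, and the other agents *free*. Reject if the prescription is not a matching or if two fixed agents block it. Call a free agent $a$ *claimed* if some fixed agent acceptable to $a$ prefers $a$ to its prescribed outcome. In that case, keep on $a$'s list only the partners better than every such fixed agent.

An extension restricts to a stable matching of the free agents, with the shortened lists, in which all claimed agents are matched. Conversely, any such matching gives an extension, because a matched claimed agent prefers its partner to everyone removed from its list. By (F1), it suffices to examine one stable matching of the free agents. $\blacksquare$

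**Proof of Theorem 3.2:** Work in the seat market, and take a sweep $(T_k,W_k,B_k)$, $0\le k\le2n$. The nodes in layer $k$ are the restrictions of stable matchings to $W_k$. Join nodes in consecutive layers if they agree on their common students.

Every stable matching gives a path, and the path determines the matching. Conversely, a path assigns an outcome to each student. We show by induction that some stable matching agrees with it on $T_k\cup W_k$. An exit leaves this set unchanged. At an entry, let $\mu$ be the stable matching already obtained, and let $\mu'$ be one that restricts to the next node. They agree on $W_k$. By Theorem 3.1, using $\mu$ on $T_k\cup W_k$ and $\mu'$ on $B_k$ gives the required stable matching. Hence the paths correspond bijectively to $\mathcal S$.

After an exit, we build the next layer by restricting the current nodes and removing duplicates. After an entry, we try each outcome for the new student at each node and apply Lemma 5.2. The cost is polynomial per node.

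For the sliding-window sweep, Lemma 3.1 bounds the size of a layer by
$$O\Big(\binom{3h+3}{h+1}3.55^{h}\Big)=O\big((6.75\cdot3.55)^h\big)=O(24^h).$$
For the sweep of Lemma 5.1 we have $L+2h\le5(h+1)$. Lemma 3.1 and (2) then bound a layer by $O((50(h+1)/d)^d)$. Run the two constructions in parallel and keep the first to finish.

Finally, count the paths from each node to the sink. To sample, walk from the source, choosing each successor with probability proportional to its count. All the integers involved have polynomially many bits. $\blacksquare$

**Lemma 5.3.** *Let $F$ be a $\kappa$-CNF formula with $r$ variables and $L$ nonempty clauses, and let $b\ge1$ be an integer. One can construct a one-to-one market with*
$$m=n\le C_\kappa(r+L)2^b,\qquad d\le\lceil r/b\rceil+3,\qquad |\mathcal S|\equiv\pm\#F\pmod3.$$
*Here $\#F$ is the number of satisfying assignments and $C_\kappa$ depends only on $\kappa$. For fixed $\kappa$, the construction takes time $n^2\operatorname{poly}(r,L)$.*

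**Proof:** We use two kinds of component.

A *dial* with positions $0,\dots,p$ has colleges $c_0,\dots,c_p$, a *pointer* student $x$, and *filler* students $s_1,\dots,s_p$. The pointer lists $c_0,\dots,c_p$ in order. Filler $s_a$ lists $c_a$ and then $c_{a-1}$. College $c_a$ ranks $s_{a+1}\succ x\succ s_a$, omitting students who do not exist. There is exactly one perfect matching for each position $a$. It puts $x$ at $c_a$, puts $s_u$ at $c_{u-1}$ for $u\le a$, and puts $s_u$ at $c_u$ for $u>a$. Each of these matchings is stable within the dial.

A *switch* has students $y,y'$ and colleges $e,e'$. Student $y$ lists $e,e'$, and $y'$ lists $e',e$. College $e$ prefers $y'$, and $e'$ prefers $y$. The switch is *off* when both students have their first choices and *on* when both have their second. Both states are stable within the switch. To *attach* a switch to a pointer $x$ at position $a$, insert $e$ in her list after $c_a$ and before any later dial college, and let $e$ rank $y'\succ x\succ y$.

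Suppose each switch is attached to two different pointers. Giving every student her first choice is a perfect stable matching, so all stable matchings are perfect by (F1). The students of a switch must then occupy both of its colleges. Hence a stable matching is a position for each dial and a state for each switch. The only further condition is that a switch must be on if one of its pointers is past the position of attachment.

Consider a switch attached at $a$ and $a'$ to dials in positions $u$ and $u'$. Its number of allowed states is
$$1+1\{u\le a,\ u'\le a'\}\equiv(-1)^{1\{u\le a,\ u'\le a'\}}\pmod3.$$
As $a$ and $a'$ vary, these indicators form a basis over $\mathbb F_2$ of the functions of $(u,u')$. The coefficients of a function in this basis are its mixed differences. So any factor $(-1)^{\psi(u,u')}$ can be produced with at most one switch per pair of positions.

Now divide the variables into $\lceil r/b\rceil$ groups of size at most $b$. Give each group a dial whose positions are the assignments to its variables. Together these dials specify an assignment $\xi\in\{0,1\}^r$. Give each clause $C$ a dial whose positions are pairs $(z,\beta)$. Here $z$ is an assignment to the variables of $C$ that satisfies $C$, and $\beta$ has one bit for each of these variables.

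For each variable $v$ of $C$, use switches between the clause dial and the group dial of $v$ to produce the factor $(-1)^{\beta_v(z_v+\xi_v)}$. The sum over $\beta$ of the product of these factors is $2^{|C|}1\{z=\xi|_C\}$. Therefore
$$|\mathcal S|\equiv2^{\sum_C|C|}\,\#F\equiv\pm\#F\pmod3.$$
Each clause uses at most $\kappa4^\kappa2^b$ switches, which gives the bound on $n$.

It remains to complete the colleges' rankings. Schedule entries and exits as follows.

1. All group pointers enter.
2. The fillers of each group dial enter and exit one at a time, in the order $s_p,\dots,s_1$.
3. For each clause in turn, its pointer enters, its fillers pass in the same way, the students of its switches pass one pair at a time, and its pointer exits.
4. The group pointers exit.

At most $\lceil r/b\rceil+3$ students are present at once. Let each college assign distinct times to the students, each during that student's stay, and rank earlier times higher. Every comparison prescribed above can be met in this way. Indeed, a pointer is present while her fillers pass in the required order, and the two students of a switch are present together with both of its pointers. For these rankings the schedule is a sweep. $\blacksquare$

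**Proof of Theorem 3.3:** Define $s^*_\kappa$ as $s_\kappa$, but for formulas promised to have at most one satisfying assignment. Calabro, Impagliazzo, Kabanets and Paturi (2008) proved that ETH implies $s_3^*>0$ and that SETH implies $s_\kappa^*\to1$. For such formulas, $\#F$ modulo 3 decides satisfiability.

(i) Put $\delta=s_3^*/3$. We use the sparsification lemma of Impagliazzo, Paturi and Zane (2001). In time $2^{\delta r}\operatorname{poly}(r)$, it rewrites a 3-CNF formula as a disjunction of at most $2^{\delta r}$ 3-CNF formulas on the same variables, each with $O_\delta(r)$ clauses. Each of them inherits the promise. For each, Lemma 5.3 gives a market with $n\le C_0r2^b$, where $C_0\ge1$ depends only on $\delta$.

Let $k$ be the least integer with $kg(k)\ge4C_0r$, and write $g=g(k)$. As $r\to\infty$ we have $k\to\infty$, and the growth condition gives $kg\le16C_0r$. Take $b=\lceil g/2\rceil$. For large $r$,
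$$d\le 2r/g+4\le k/2+4\le k,\qquad n\le kg\,2^b/4\le k2^g.$$
Since $g=o(r)$, each market is built in time $2^{o(r)}$. With $c=\delta/(16C_0)$, the supposed algorithm would decide the original formula in time $2^{2\delta r+o(r)}$. This contradicts $s_3^*=3\delta$.

(ii) We may assume $\epsilon\le1$. Put $\ell=k-3\ge3$ and $b=\lceil r/\ell\rceil$. For fixed $\kappa$, Lemma 5.3 gives a market with $d\le k$ and $n\le2^{r/\ell}\operatorname{poly}(r)$. Building it and running the supposed algorithm takes time $2^{(1-\epsilon/\ell)r}\operatorname{poly}(r)$. Thus $s^*_\kappa\le1-\epsilon/\ell$ for all $\kappa$, a contradiction. $\blacksquare$

**Lemma 5.4.** *For some $t$ there are $\lfloor d/2\rfloor$ disjoint disputed pairs $\{a_s,b_s\}$ with $a_s\le t<b_s$.*

**Proof:** Let $r$ be the largest number of such pairs over all $t$. Call a cut *$t$-admissible* if $T\subseteq[1,t]$ and $B\subseteq(t,n]$. By Kőnig's theorem, at most $r$ students cover all disputed pairs across $t$. So a $t$-admissible cut with smallest middle set has $|W|\le r$.

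Take such smallest cuts for $t$ and $t+1$, with outer sets $(T,B)$ and $(T',B')$. Then $(T\cap T',B\cup B')$ defines a $t$-admissible cut, and $(T\cup T',B\cap B')$ defines a $(t+1)$-admissible cut. The sum of the two middle sizes is unchanged, so both new cuts are smallest.

We may therefore choose smallest cuts $(T_t,W_t,B_t)$ successively, with $T_t$ increasing and $B_t$ decreasing. Pass between consecutive cuts by making entries before exits. The middle sets then lie in $W_t\cup W_{t+1}\cup\{t+1\}$. Hence $d\le2r+1$. $\blacksquare$

To construct compatible markets, we keep the colleges of $\boldsymbol w$, make them unacceptable to everyone, and add colleges whose rankings extend $\gg$. Students outside the pairs in use list no college.

**Proof of Theorem 3.4:** For a disputed pair $y,y'$, define a ranking $R(y,y')$ with three blocks, each ordered by label. The first block consists of $y$ and all $i\gg y$. The last consists of $y'$ and all $i$ with $y'\gg i$. The remaining students form the middle block. This ranking extends $\gg$, and it places exactly the middle block between $y$ and $y'$.

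Take the pairs of Lemma 5.4. We claim that, for $s\ne u$, one of $a_u,b_u$ is in the middle block of $R(a_s,b_s)$ or of $R(b_s,a_s)$. Suppose not. College 1 ranks every $a$ above every $b$, so the first ranking forces $a_u\gg a_s$ and $b_s\gg b_u$. The second then forces $a_s\gg b_u$. Thus $a_u\gg b_u$, although this pair is disputed.

Given a partial order $\Pi$ with at most $d/2$ elements, use one pair for each element $s$. Add one-seat colleges $e_s$ and $e_s'$ with rankings $R(b_s,a_s)$ and $R(a_s,b_s)$, respectively. Student $a_s$ lists $e_s$ first and $e'_s$ last, and $b_s$ does the reverse. For each relation $s<_\Pi u$, the claim provides a student of pair $u$ whom one of $e_s,e'_s$ ranks between $a_s$ and $b_s$. Insert that college between the first and last entries of her list.

The first-choice matching is stable, so all these students are matched in every stable matching. By induction along a linear extension of $\Pi$, each pair occupies its own two colleges. Call a pair *on* if its students have their last choices. The insertion made for $s<_\Pi u$ creates a blocking pair exactly when $u$ is on and $s$ is not, and there are no other blocking pairs. So the market realizes $\Pi$.

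For the second assertion, let $\Pi$ have $r$ minimal elements, each below all of $r$ maximal elements. Suppose a market of disagreement width $d$ realizes $\Pi$, and pass to its seat market. We show that $r\le d$.

Let $\mu^*$ correspond to the down-set of all minimal elements. It is comparable with every stable matching. It has $r$ lower neighbors $\mu_s$ and $r$ upper neighbors $\mu'_s$. Let $A_s$ and $A'_s$ be the nonempty sets of students on which these differ from $\mu^*$. Any two lower neighbors have join $\mu^*$, so the $A_s$ are disjoint by (F3). Likewise the $A'_s$ are disjoint.

In a sweep of width $d$, take the first cut $(T,W,B)$ at which one of these $2r$ sets lies in $T$. By symmetry, suppose it is $A_1$. If some $A'_s$ missed $W$ and met $B$, Theorem 3.1 would combine $\mu_1$ on $T$ with $\mu'_s$ on $B$ into a stable matching incomparable with $\mu^*$. So each $A'_s$ meets $W$ or lies in $T$. In the latter case it contains the student who has just exited. All $r$ disjoint sets $A'_s$ therefore meet the preceding middle set, and $r\le d$. Taking $r=d+1$ completes the proof. $\blacksquare$

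**Proof of Theorem 3.5:** The upper bound applies cuts to chains of displacements like those in the supplement of Schwartz and Song (2021). Let $i_0$ be the changed student. Let $P$ be the set of other students who strictly prefer $\mu$ to $\mu'$, and put $P_j=P\cap\mu^{-1}(j)$. Note that $P_0=\varnothing$. Call the members of $\mu'^{-1}(j)\setminus\mu^{-1}(j)$ *arrivals* at $j$, and those of the reverse difference *departures*.

Suppose $P_j\ne\varnothing$. By the stability of $\mu'$, college $j$ is full under $\mu'$, so it has at least as many arrivals as departures. Also, $j$ ranks each arrival other than $i_0$ above all of $P_j$. By the stability of $\mu$, each such arrival belongs to $P$. Hence there is an injection $\varphi:P\to P\cup\{i_0\}$ that sends each $P_j$ to arrivals at $j$. Its image omits exactly one element of $P\cup\{i_0\}$.

Fix $j$ with $P_j\neq\varnothing$. Delete $i_0$ from a sweep of width $d$, and take the cut $(T,W,B)$ just before the first member of $P_j$ exits. Then $P_j$ misses $T$. The exiting student is unanimously above all of $B$, so no arrival at $j$ is in $B$.

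For $i\in P_j$, follow $\varphi(i),\varphi^2(i),\dots$ up to the first term in $P_j\cup\{i_0\}$. By injectivity, these sequences are finite and disjoint. Each starts outside $B$ and ends outside $T$. No step goes from $T$ to $B$, because some college ranks $\varphi(i')$ above $i'$ whenever $\varphi(i')\ne i_0$. So each sequence meets $W\cup\{i_0\}$, and $|P_j|\le d+1$.

At most one arrival at $j$ lies outside $\varphi(P_j)$. Thus $j$ has at most $d+2$ arrivals and at most $d+2$ departures.

If some arrival at $j$ other than $i_0$ prefers $\mu'$, the same argument applies with the two matchings interchanged. In the remaining case, which includes $j=0$, all arrivals at $j$ lie in $P\cup\{i_0\}$ and outside the image of $\varphi$. There is then at most one arrival and, by symmetry, at most one departure.

For the converse, assume $d\ge2$ and take the $r=\lfloor d/2\rfloor$ pairs of Lemma 5.4. Add a college $J$ with quota $r$ and the ranking of college 1. Add one-seat colleges $e_s$ with rankings $R(b_s,a_s)$. Let $a_s$ list $e_s,J$ and let $b_s$ list $J,e_s$. Giving all these students their first choices is stable, and so is giving them their second choices. The two classes of $J$ differ in $2r\ge d-1$ students. $\blacksquare$

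**Proof of Corollary 3.1:** (i) A given student is displaced from the common order by at least $t$ positions with probability at most $2\phi^t$ (Bhatnagar and Peled (2015), Theorem 1.1). By a union bound, with probability tending to one all $nm$ displacements are below some $t=O(\ln(nm))$. Then $h\le4t$, and $24^h$ is polynomial.

(ii) Put $\epsilon=\max\{2\sigma_n\sqrt{\ln(nm)},(\ln n)/n\}$. With probability at least $1-2/(nm)$, every $|\sigma_n\eta_{ij}|$ is at most $\epsilon$. On this event a disputed pair $i,i'$ has $|\lambda_i-\lambda_{i'}|\le2\epsilon$. Any student $i''$ whom some college ranks between them has $|\lambda_{i''}-\lambda_i|\le4\epsilon$.

Given $\lambda_i$, the number of other students in this interval is binomial with mean $O(n\epsilon)$. Since $n\epsilon\ge\ln n$, Chernoff's inequality and a union bound give $h=O(n\epsilon)$ with probability tending to one. Theorem 3.2 gives the result. $\blacksquare$
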